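# Rarity, Inheritance, and the Stability of NFT Breeding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the NFT profit maximization model of Teng et al., each holder breeds the offspring with the highest assessment. That assessment depends on trait rarity, which depends on what all other holders breed. We ask whether these choices can be reconciled. A breeding plan is *$\alpha$-stable* if no pair can be added and no holder can multiply an offspring's expected assessment by more than $\alpha$ by changing its parents. We assume that traits are inherited independently, with probabilities depending on the trait and on how many parents carry it.

If a trait shared by both parents is always inherited, two breeders can force $\alpha=e^{\Omega(n)}$ in a project of $n$ NFTs. Suppose instead that every inheritance fails with probability at least $\mu>0$, that NFTs have at most $d\ge2$ traits, that the breeding quota is constant, and that breeders do not compete for sires. We prove that the best factor that can be guaranteed is then $\mu^{-\Theta(d^{3/2})}$, up to the model's fixed scarcity premium, however large the market is. Finding such a plan is PPAD-hard.

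## 1 INTRODUCTION

Breeding lets the holders of non-fungible tokens (NFTs) enlarge a collection after its launch. Teng et al. [16] bring this feature into viral marketing through *NFT Profit Maximization (NPM)*, whose objective includes the expected assessments of offspring. Their breeding model has three ingredients. 1) *Endogenous rarity*: an offspring's assessment is exponential in the rarity of its traits, measured in the collection that includes all offspring. 2) *Random inheritance*: a holder chooses the parents, and chance chooses the traits. 3) *Self-interest*: each holder takes the available pair with the best offspring.

These ingredients make the breeding rule circular, since the best pair for one holder depends on the pairs chosen by the others. This raises a question that precedes any optimization of airdrops: *does the rule have an outcome, and if not, how nearly can it be satisfied?*

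Two difficulties arise. 1) *One-sided competition*: a pair that almost surely transmits a trait can ruin a rival who hopes to inherit it, while the rival does little harm in return. The usual potential argument therefore fails. 2) *Unbounded sensitivity*: one additional heir of a rare trait can change an assessment by a factor exponential in the size of the project.

In this paper, we formulate *Stable NFT Breeding (SNB)* and answer the question under independent inheritance. Our contributions are as follows.

- Exactly stable plans exist if a second carrier parent does not change the inheritance probability. If one carrier transmits with probability $1/2$ and two transmit surely, every plan can be exponentially unstable.
- Any failure probability $\mu>0$ removes the dependence on market size. With $d$ traits per NFT, quota $c$, and no competition for sires, an $e^{\eta_1}\mu^{-520cd^{3/2}}$-stable plan exists, where $\eta_1$ is the scarcity weight.
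- The exponent $d^{3/2}$ is optimal. For all $d\ge2$ and $\mu\in(0,1)$, some such instance has no $\mu^{-d^{3/2}/100}$-stable plan.
- For fixed $\mu$ and five traits per NFT, finding even a $2^{n^\delta}$-stable plan is PPAD-hard for some $\delta>0$.

## 2 RELATED WORK

**NFT breeding.** Mekacher et al. [10] document the effect of rarity on prices. Teng et al. [16] supply the assessment function and the breeding constraints used here, but do not examine whether the holders' choices are mutually consistent. We know of no earlier study of this question.

**Pure equilibria.** Congestion games have pure equilibria by Rosenthal's potential [15]. Existence can fail with player-specific payoffs and weights [11]. For weighted games with arbitrary nondecreasing costs, the achievable factor grows with the number of players [3]. Closest to our work are the bounds for Lipschitz games of Azrieli and Shmaya [1] and for anonymous games of Daskalakis and Papadimitriou [4]. These grow with the number of players or actions, whereas ours grows with neither. Azrieli and Shmaya also use a discrepancy construction for a lower bound. Goldberg and Katzman [6] prove PPAD-hardness of pure approximate equilibria in Lipschitz games. Our reduction starts from Pure-Circuit [5] and passes through a variant of threshold games [14].

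**Rounding and discrepancy.** Rounding a fractional fixed point is an established method in market design; see Nguyen and Vohra [13]. We use the bit-by-bit rounding of Lovász, Spencer, and Vesztergombi [9], together with the Komlós bound. That bound was proved in 2026 by Guo, Fang, and Lu [7], and Karingula and Lovett [8] gave an elementary proof. We cite these two preprints from memory, and reproduce the elementary argument in Lemma 4.2 so that it can be checked. We claim no credit for it. The older Beck–Fiala theorem [2] would give exponent $d^2$ in place of $d^{3/2}$.

## 3 PROBLEM FORMULATION

We define breeding plans and their values, and then state the results. Table 1 lists the main notation. Logarithms are natural.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $N$; $n$; $d$ | NFT project; its size; maximum number of traits of an NFT in $N$ |
| $e$; $\pi$ | Breeding pair; plan |
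| $j_e(t)$ | Number of parents in $e$ carrying trait $t$ |
| $p_{t,j}$ | Probability of inheriting $t$ from $j$ carriers |
| $\mu$; $\lambda$ | Lower bound on the failure probability; $\log(1/\mu)$ |
| $c_{\rm BQ}$; $c$ | User breeding quota; cluster capacity |

### 3.1 Breeding Terminology

We consider the moment after the auctions, when the holdings and the willingness to breed or sire are known. An NFT may have several copies. A *breeder* has access to the copies she keeps for breeding and to her friends' siring-ready copies.

**Definition 3.1 (Plan).** A *pair* consists of a breeder and two copies accessible to her, at least one of them her own. A *plan* is a set of pairs that uses each copy at most once and gives each breeder at most $c_{\rm BQ}$ pairs.

**Definition 3.2 (Cluster capacity).** Join two breeders if they have access to a common copy, and call the connected components *clusters*. The *cluster capacity* $c$ is the largest number of pairs that one cluster can have in a plan.

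If breeders do not compete for copies, then $c\le c_{\rm BQ}$. This covers non-collaborative breeding, and collaborative breeding in which each sire is reserved for one friend.

**Definition 3.3 (Independent inheritance).** The offspring $o_e$ of a pair $e$ inherits each trait $t$ with $j_e(t)>0$ with probability $p_{t,j_e(t)}$, independently over traits and pairs. The instance is *$\mu$-noisy* if $p_{t,j}\le1-\mu$ for all $t$ and $j\in\{1,2\}$.

Independence is our assumption; the main text of [16] does not fix an inheritance law.

### 3.2 Problem Definition

Following [16], an offspring bred by user $u$ in plan $\pi$ has assessment

$$A(o_e)=\exp\Big(\eta_0+\frac{\eta_1}{q_e}+\eta_2\sum_{t\in T(o_e)}\frac{n+|\pi|}{Occ(t,N\cup O)}+\eta_3h_u\Big).$$

Here $T(o_e)$ is its trait set, $O$ contains one offspring per pair, and $Occ$ counts the carriers of a trait. The number $q_e$ counts the pairs with the same two parent NFTs as $e$, and $h_u$ is the impact of $u$. The weights are fixed, with $\eta_1\ge0$ and $\eta_2>0$. The *value* of $e$ is $v(e,\pi)=\mathbb E[A(o_e)]$.

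**Definition 3.4 (Stable NFT Breeding).** A plan $\pi$ is *$\alpha$-stable* if no pair can be added to it, and
$$v(e',\pi-e+e')\le\alpha\,v(e,\pi)$$
whenever $e\in\pi$ and $e'$ have the same breeder and replacing $e$ by $e'$ gives a plan. SNB asks for an $\alpha$-stable plan. The case $\alpha=1$ expresses the breeding rule of [16], applied to expected assessments.

The *load* $\ell_{t,j}(\pi)$ is the number of pairs $e\in\pi$ with $j_e(t)=j$, for $j\in\{1,2\}$. Put $K=\eta_2(n+|\pi|)$ and

$$f_{t,j}(a,b)=\log\Big(1-p_{t,j}+p_{t,j}\,\mathbb E\exp\frac{K}{Occ(t,N)+1+Y}\Big),\tag{1}$$

where $Y$ is a sum of independent $\mathrm{Bin}(a,p_{t,1})$ and $\mathrm{Bin}(b,p_{t,2})$ variables. Independence over traits gives

$$\log v(e,\pi)=\eta_0+\eta_3h_u+\frac{\eta_1}{q_e}+W_e(\ell(\pi-e)),\qquad W_e(\ell)=\sum_{t:\,j_e(t)>0}f_{t,j_e(t)}(\ell_{t,1},\ell_{t,2}).\tag{2}$$

Replacing a pair changes neither $K$ nor $h_u$.

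**Proposition 3.1.** *If $p_{t,1}=p_{t,2}$ for every trait $t$, a $1$-stable plan exists.*

PROOF. We use Rosenthal's argument [15]. Here $f_{t,j}(a,b)$ has the form $f_t(a+b)$. Among plans of maximum size, maximize
$$\sum_t\ \sum_{r=0}^{\ell_{t,1}+\ell_{t,2}-1}f_t(r)+\eta_1\sum_{\{k,m\}}\sum_{r=1}^{q_{k,m}}\frac1r,$$
where $q_{k,m}$ counts the pairs with parent NFTs $k$ and $m$. By (2), a replacement changes this sum by exactly the change in the log-value of the replaced pair. □

The next theorem shows that the hypothesis cannot be dropped.

**Theorem 3.2.** *Let $p\in(0,1)$, $\mu\in[0,1)$, and $n\ge6$. There is an instance with $n$ NFTs, two breeders, $d=2$, $c=1$, $p_{t,1}=p$, and $p_{t,2}=1-\mu$ that has no $\alpha$-stable plan for*
$$\alpha<\frac{1-p}{\mu+p^{-1}e^{-\eta_2n/20}}.$$
*For $p=1/2$ and $\mu=0$, the right side is $e^{\eta_2n/20}/4$.*

PROOF. Take six NFTs whose trait sets are the two-element subsets of $\{a_0,a_1,b_0,b_1\}$. Add $n-6$ NFTs with private traits that take no part in breeding.

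Alice owns $\{a_0,a_1\}$ and chooses a sire $\{a_\sigma,b_\sigma\}$. Bob owns $\{b_0,b_1\}$ and chooses a sire $\{b_\tau,a_{1-\tau}\}$. Here $\sigma,\tau\in\{0,1\}$. In a stable plan both breed.

Each of the four traits occurs three times in $N$. If a breeder inherits it with probability $x$ and the rival with probability $x'$, it contributes the factor
$$F(x,x')=1-x+x\big((1-x')e^{K/4}+x'e^{K/5}\big).$$
Write $\rho=1-\mu$ and
$$L=F(\rho,0)F(p,p)F(p,\rho),\qquad U=F(\rho,p)F(p,p)F(p,0).$$
Up to a constant factor for each breeder, Alice receives $L$ and Bob receives $U$ when $\sigma=\tau$. When $\sigma\ne\tau$, the two are exchanged. Hence one breeder can always gain the factor $U/L$. The claimed bound follows from $K\ge\eta_2n$ and
$$F(\rho,p)\ge(1-p)F(\rho,0),\qquad F(p,0)\ge pe^{K/4},\qquad F(p,\rho)\le p\mu e^{K/4}+e^{K/5}.\qquad\square$$

Our main result determines how much stability a positive failure probability restores.

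**Theorem 3.3.** *Let $d\ge2$ and $\mu\in(0,1)$.*

*(a) Every $\mu$-noisy instance with at most $d$ traits per NFT and cluster capacity $c\ge1$ has an $e^{\eta_1}\mu^{-520cd^{3/2}}$-stable plan. If every NFT has one copy available for breeding, the factor $e^{\eta_1}$ can be omitted.*

*(b) Some $\mu$-noisy instance with at most $d$ traits per NFT, one copy of each NFT, and $c=1$ has no $\mu^{-d^{3/2}/100}$-stable plan. If $\mu$ is sufficiently small in terms of $d$, one can take $p_{t,1}=1/2$ and $p_{t,2}=1-\mu$ for all $t$.*

**Theorem 3.4.** *For every fixed rational $\mu\in(0,1)$, there is $\delta>0$ such that finding a $2^{n^\delta}$-stable plan is PPAD-hard on $\mu$-noisy instances with $d\le5$ and $c=1$.*

Section 4 proves Theorem 3.3(a), and Section 5 proves the rest.

All our lower-bound instances arise from NPM launches. Airdrop every NFT to one user who neither breeds nor sires and who influences everyone surely. Sell one copy of each NFT at a low positive reserve price, and give a positive preference only to its intended holder. Friendships, together with breeding and siring probabilities in $\{0,1\}$, then give the required access.

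## 4 CONSTRUCTING STABLE PLANS

### 4.1 Overview

The construction has two steps. 1) *Forecasting* finds a load vector $\ell^*$ and a lottery over each cluster's best choices under $\ell^*$, such that the expected load is again $\ell^*$. 2) *Balancing* picks one outcome of each lottery so that every load stays within $O(c\sqrt d)$ of its forecast.

A pair depends on $O(d)$ loads, and a unit error in one load changes its log-value by at most $\lambda$. The total error is therefore $O(cd^{3/2}\lambda)$. The construction proves existence; we claim no polynomial running time.

### 4.2 Description

A *selection* of a cluster is a maximum-size plan among those using only its breeders. Choosing one selection per cluster gives a plan to which no pair can be added. All these plans have the same size, which fixes $K$.

**Lemma 4.1.** *In a $\mu$-noisy instance, each $W_e$ extends to real load vectors so that*
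$$|W_e(\ell)-W_e(\ell')|\le4d\lambda\|\ell-\ell'\|_\infty.$$

PROOF. Increasing $a$ or $b$ by one in (1) adds to $Y$ an independent variable that is zero with probability at least $\mu$. The expectation in (1) is thus multiplied by a factor in $[\mu,1]$, and so is the argument of the logarithm.

Hence $f_{t,j}$ is $\lambda$-Lipschitz in the $1$-norm. McShane's theorem [12] extends it to $\mathbb R^2$ with the same constant. Finally, $W_e$ has at most $2d$ terms, each depending on two coordinates. □

*Forecasting.* Let $x$ assign to each cluster a distribution on its selections, and let $\ell(x)$ be the expected total load. Let $\Gamma(x)$ consist of the assignments supported, in every cluster, on selections $\sigma$ maximizing $\sum_{e\in\sigma}W_e(\ell(x))$.

The correspondence $\Gamma$ has nonempty convex values, and its graph is closed by Lemma 4.1. Kakutani's theorem gives $x^*\in\Gamma(x^*)$. Set $\ell^*=\ell(x^*)$.

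*Balancing.* Choose one selection per cluster from the support of $x^*$, so that the resulting plan $\pi$ minimizes $\|\ell(\pi)-\ell^*\|_\infty$.

### 4.3 Theoretical Analysis

**Lemma 4.2 (Komlós bound [7, 8]).** *If $v_1,\dots,v_k\in\mathbb Z^m$ have Euclidean norm at most $r>0$, there are signs $\varepsilon_i$ with $\|\sum_i\varepsilon_iv_i\|_\infty\le32r$.*

PROOF (following [8]). For a finitely supported distribution $P$ on $\mathbb Z^m$, let $\bar P$ be its mean and let
$$D(P,u)=\tfrac12\sum_x|P(x+u)-P(x)|.$$
We claim that if $D(P,6v_i)\le1/3$ for all $i$, then $\bar P+\sum_i\varepsilon_iv_i\in\operatorname{conv}\operatorname{supp}P$ for some signs.

We use induction on $k$, for all $m$ at once. The case $k=0$ is clear. Put $v=3v_k$ and define a distribution on $\mathbb Z^m\times\{0,1\}$ by
$$P'(x,0)=\tfrac12\max\{P(x+v),P(x-v)\},\qquad P'(x,1)=\tfrac12\min\{P(x+v),P(x-v)\}.$$
Its mean is $(\bar P,b)$, where $b=\frac12(1-D(P,2v))\ge1/3$. Sorting two numbers is a contraction in the $1$-norm, so $D(P',(u,0))\le D(P,u)$.

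By induction, there is a point $z=\bar P+\sum_{i<k}\varepsilon_iv_i$ such that $(z,b)$ is a convex combination of points of $\operatorname{supp}P'$. The points $(x,1)$ have total weight $b$, and for them both $x\pm v$ lie in $\operatorname{supp}P$. For each point $(x,0)$, at least one of $x\pm v$ does.

Move each point of the latter kind to such a neighbor. This shifts $z$ by $av$, where $|a|\le1-b\le2/3$. Splitting the points $(x,1)$ between their two neighbors gives any further shift $a'v$ with $|a'|\le1/3$. Choose $a'$ so that $a+a'=\pm1/3$. The total shift is $\pm v_k$, which proves the claim.

Now let $L=\lceil32r\rceil$, and let $\varphi$ be the unit vector in $\ell_2(\mathbb Z)$ proportional to $\max\{L-|x|,0\}$. Then
$$\|\varphi-\varphi(\cdot+1)\|_2^2=\frac{6}{2L^2+1}\le\frac3{L^2}.$$
Thus $\langle\varphi,\varphi(\cdot+j)\rangle$ lies in $[0,1]$ and is at least $1-3j^2/(2L^2)$. For $\psi(x)=\prod_i\varphi(x_i)$, multiplying these inner products gives $\|\psi-\psi(\cdot+u)\|_2\le\sqrt3\|u\|_2/L$.

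Take $P=\psi^2$. By Cauchy–Schwarz, $D(P,6v_i)\le6\sqrt3/32<1/3$. Since $P$ has mean zero and support in $[-32r,32r]^m$, the claim completes the proof. □

**Lemma 4.3.** *Balancing gives $\|\ell(\pi)-\ell^*\|_\infty\le64c\sqrt d$.*

PROOF. The load vector of a selection is nonnegative and has Euclidean norm at most $c\sqrt{2d}$. Two such vectors therefore differ by an integer vector of norm at most $2c\sqrt d$.

First suppose that all probabilities in $x^*$ are multiples of $2^{-k}$, with $k\ge1$. In each cluster, an even number of selections have probability an odd multiple of $2^{-k}$. Match these selections in twos.

Apply Lemma 4.2 to the load differences of the matched selections, over all clusters together. Within each match, transfer mass $2^{-k}$ in the direction given by the sign. All probabilities become multiples of $2^{-(k-1)}$, and no support grows. Each expected load changes by at most $2^{-k}\cdot64c\sqrt d$.

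Repeat until all probabilities are integral. The errors sum to at most $64c\sqrt d$. For general $x^*$, use dyadic approximations within its support and pass to the limit, noting that there are finitely many plans. □

**Proof of Theorem 3.3(a).** Suppose a breeder replaces $e\in\pi$ by $e'$. This produces another selection of her cluster. The original selection was optimal under $\ell^*$, so $W_{e'}(\ell^*)\le W_e(\ell^*)$.

In (2), both pairs are evaluated at $\ell(\pi-e)$. By Lemma 4.3, this vector is within $64c\sqrt d+1\le65c\sqrt d$ of $\ell^*$ in every coordinate. Applying Lemma 4.1 to both pairs gives
$$\log\frac{v(e',\pi-e+e')}{v(e,\pi)}\le\eta_1+2\cdot4d\lambda\cdot65c\sqrt d=\eta_1+520cd^{3/2}\lambda.$$
With one copy of each NFT, $q_e=q_{e'}=1$ and the term $\eta_1$ disappears. □

## 5 LOWER BOUNDS

We first show that breeding can simulate one-way communication. We then build a game in which some players detect unavoidable imbalances in the loads and others penalize the players responsible.

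### 5.1 Simulating Signal Games

**Definition 5.1 (Signal game).** Each player $i$ chooses $z_i\in\{0,1\}$. The *signals* and *gains* are
$$y_t=\sum_iw_{it}z_i,\qquad g_i=\theta_i+\sum_tr_{it}y_t,$$
where $w_{it},r_{it}\in\{0,\pm1\}$ and $\theta_i\in\mathbb Z$. Player $i$ *writes* $t$ if $w_{it}\ne0$ and *reads* $t$ if $r_{it}\ne0$. She reads at least one signal, and none that she writes.

The game has *width* $s$ if each player writes at most $s$ signals and reads at most $s$ signals. A profile is an *$R$-equilibrium* if $(2z_i-1)g_i\ge-R$ for all $i$.

**Lemma 5.1.** *Consider a signal game of width $s$ in which each signal is read or written by at most $\Delta$ players. Let $p,\mu\in(0,1)$ and $\epsilon>0$. There is a breeding instance with one copy of each NFT, $c=1$, $d\le2s+1$, $p_{t,1}=p$, and $p_{t,2}=1-\mu$, in which every $\alpha$-stable plan yields an $R$-equilibrium for*
$$R=\frac{\log\alpha+s\Delta\log\frac1{1-p}+\epsilon}{\lambda}.\tag{3}$$
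*For fixed rational $p,\mu$ and fixed $\epsilon$, the construction takes time polynomial in the size of the game and $\max_i|\theta_i|$.*

PROOF. *Breeders.* Create traits $t^+$ and $t^-$ for each signal $t$. Create a *reference trait* $(i,t)$ whenever $i$ reads $t$. Call all these traits *active*. Player $i$ becomes a breeder with one NFT of her own and two sires reserved for her, carrying the following traits.

| NFT | For each $t$ that $i$ writes | For each $t$ that $i$ reads |
|---|---|---|
| Own | $t^+$ and $t^-$ | none |
| Sire 1 | $t^{w_{it}}$ | $t^{-r_{it}}$ |
| Sire 0 | $t^{-w_{it}}$ | $(i,t)$ |

In a stable plan she breeds exactly one pair. Let $z_i$ be the index of her sire. For $\kappa=\pm1$, the number of these pairs in which both parents carry $t^\kappa$ is
$$\kappa y_t+\nu_{t,\kappa},\qquad\text{where }\nu_{t,\kappa}=|\{i:w_{it}=-\kappa\}|.$$

*Offsets.* A *forced pair* on a trait is a new breeder who owns exactly two NFTs, both carrying that trait, and has no sires. Let $B=\max\{\Delta,\max_i|\theta_i|\}$. Add $B-\nu_{t,\kappa}$ forced pairs on $t^\kappa$, so that its two-carrier load is $B+\kappa y_t$. For each player $i$, put $B+\theta_i$ forced pairs on one of her reference traits and $B$ on each of the others.

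*Padding.* Add non-breeding NFTs, each carrying one active trait, until all active traits occur the same number $C$ of times in $N$. Give every NFT one additional private trait, called its *tag*. Finally, add non-breeding NFTs carrying only a tag until
$$\exp\Big(-\frac{K}{(C+1)(C+2)}\Big)\le\frac{\epsilon}{3s}\min\{p,1-\mu\}\,(1-p)^\Delta\mu^{2B}.\tag{4}$$
Since $K\ge\eta_2n$, polynomially many NFTs suffice.

*Values.* Let $G_0=e^{K/(C+1)}$ and $G_1=e^{K/(C+2)}$. On an active trait, the loads due to other pairs satisfy $a\le\Delta$ and $b\le2B$. Separating the event $Y=0$ in (1) gives
$$0\le e^{f_{t,j}(a,b)}-p_{t,j}G_0(1-p)^a\mu^b\le G_1.$$
By (4), it follows that
$$f_{t,j}(a,b)=\log(p_{t,j}G_0)+a\log(1-p)-b\lambda+\xi,\qquad0\le\xi\le\frac\epsilon{3s}.\tag{5}$$

Compare the two options of breeder $i$. Tags contribute equally to both. For a written signal, either option has two carriers of one of $t^\pm$ and one carrier of the other. The loads due to other pairs are the same in both options, so the main terms of (5) cancel.

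For the read signals, the terms $\log(pG_0)$ cancel. The terms $-b\lambda$ contribute, to option 1 minus option 0,
$$-\lambda\sum_{t\text{ read}}(B-r_{it}y_t)+\lambda\Big(\theta_i+\sum_{t\text{ read}}B\Big)=\lambda g_i.$$
The terms $a\log(1-p)$ contribute at most $s\Delta\log\frac1{1-p}$ in absolute value. Each option has at most $3s$ active traits, so the errors $\xi$ contribute at most $\epsilon$ in absolute value. Definition 3.4 now gives (3). □

### 5.2 Optimality of the Exponent

**Lemma 5.2.** *For every power of two $s\ge8$, some signal game of width $s$ has no $R$-equilibrium with $R=s^{3/2}/5$.*

PROOF. Let $H$ be an $s\times s$ Hadamard matrix. Since $\|H\chi\|_2^2=s^2$ for every $\chi\in\{\pm1\}^s$, some entry of $H\chi$ has absolute value at least $\sqrt s$.

A *pattern* $\omega$ chooses a row $a_h\in[s]$ and a sign $\varepsilon_h$ for each $h\in[s]$. There are $J=(2s)^s$ patterns. For an array $\chi\in\{\pm1\}^{s\times s}$, put
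$$b_\omega(h,i)=\varepsilon_hH_{a_h,i},\qquad S_\omega=\sum_{h,i}b_\omega(h,i)\chi_{h,i}.$$
Choosing the best row and sign for each $h$ shows that every array has a pattern with $S_\omega\ge s^{3/2}$.

Let $k$ be a large integer. The game has three kinds of players.

1) *Sign players.* Player $(h,i)$ determines $\chi_{h,i}=2z_{h,i}-1$. For each $a\in[s]$, she writes a signal $y_{h,a}$ with coefficient $H_{a,i}$. She reads one signal $\phi_{h,i}$ and has gain $-\phi_{h,i}$.

2) *Testers.* Each pattern $\omega$ has $k$ testers. Each reads the $s$ signals $y_{h,a_h}$ with coefficients $\varepsilon_h$. The resulting sum is $S_\omega/2$ plus a constant. We can therefore choose an integer offset so that her gain $g$ always satisfies
$$\big|g-(S_\omega/2-s^{3/2}/4)\big|\le1/2.$$
She writes a signal $m_\omega$ with coefficient $1$.

3) *Relays.* For each $\omega,h,i$ and each $j\in[k]$, one relay has gain $m_\omega-j$. She writes $\phi_{h,i}$ with coefficient $b_\omega(h,i)$.

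The width is $s$. Suppose that an $R$-equilibrium exists. Since $s\ge8$, we have $R+\frac12<s^{3/2}/4$. A tester playing $1$ therefore has $S_\omega>0$, and a tester playing $0$ has $S_\omega<s^{3/2}$. Thus every product $m_\omega S_\omega$ is nonnegative, and a pattern with $S_\omega\ge s^{3/2}$ has $m_\omega=k$. Hence
$$\sum_\omega m_\omega S_\omega\ge ks^{3/2}.\tag{6}$$

A relay plays $1$ if $j<m_\omega-R$, and plays $0$ if $j>m_\omega+R$. For each $(\omega,h,i)$, the number of relays playing $1$ is thus within $R+1$ of $m_\omega$. Consequently,
$$\Big|\phi_{h,i}-\sum_\omega m_\omega b_\omega(h,i)\Big|\le J(R+1).$$
Multiplying by $\chi_{h,i}$, summing, and using (6), we obtain
$$\sum_{h,i}\chi_{h,i}\phi_{h,i}\ge ks^{3/2}-s^2J(R+1).$$
The equilibrium condition for the sign players bounds the left side by $s^2R$. As $J$ and $R$ do not depend on $k$, this is a contradiction for large $k$. □

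**Proof of Theorem 3.3(b).** Let $\alpha=\mu^{-d^{3/2}/100}$.

If $d\le16$, then $\alpha\le\mu^{-0.64}$. Choose a positive $p\le1-\mu$ with $1-p>\mu^{0.36}$, and apply Theorem 3.2 with $n$ large. For small $\mu$, the choice $p=1/2$ is allowed.

If $d\ge17$, let $s$ be the largest power of two with $2s+1\le d$. Then $s\ge8$ and $s\ge d/4$, so $s^{3/2}/5\ge d^{3/2}/40$. Apply Lemma 5.1 to the game of Lemma 5.2, whose parameter $\Delta$ depends only on $s$. An $\alpha$-stable plan would yield an $R$-equilibrium with
$$R=\frac{d^{3/2}}{100}+\frac{s\Delta\log\frac1{1-p}+\epsilon}{\lambda}.$$
For any given $\mu$, this is below $d^{3/2}/40$ when $p\le1-\mu$ and $\epsilon$ are small enough. It is also below $d^{3/2}/40$ when $p=1/2$, $\epsilon=1$, and $\mu$ is small enough in terms of $d$. Either case contradicts Lemma 5.2. □

### 5.3 Computational Hardness

An instance of Pure-Circuit consists of nodes and gates. Each node is the output of exactly one gate, and the nodes of a gate are distinct. The task is to assign values in $\{0,1,\bot\}$ subject to the following constraints.

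- A NOT gate negates an input in $\{0,1\}$.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if it lies in $\{0,1\}$.

The problem is PPAD-complete even when each node is the input of exactly one gate [5, Corollary 2.3].

**Proof of Theorem 3.4.** Let $k$ be a multiple of $4$, linear in the circuit size and sufficiently large. For each node $v$, create $k$ players who write a signal $m_v$ with coefficient $1$. Their gain is determined by the gate with output $v$:

- $k/2-m_u$ for NOT with input $u$;
- $k/2-m_u-m_{u'}$ for NOR with inputs $u,u'$;
- $m_u-k/4$ and $m_u-3k/4$ for the first and second outputs of PURIFY with input $u$.

Take an $R$-equilibrium with $R<k/4$. Assign node $v$ the value $0$ if $m_v=0$, the value $1$ if $m_v=k$, and $\bot$ otherwise.

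A gain of at least $k/4$ forces the value $1$, and a gain of at most $-k/4$ forces the value $0$. This verifies every constraint triggered by inputs in $\{0,1\}$. For PURIFY, the first output is $1$ if $m_u\ge k/2$, and otherwise the second output is $0$. The assignment therefore solves the circuit.

The game has width $2$, and we may take $\Delta=3k$. Fix a positive rational $p\le1-\mu$ with $1-p\ge\mu^{1/32}$, and apply Lemma 5.1 with $\epsilon=\lambda/32$. The resulting instance is $\mu$-noisy, with $d\le5$, $c=1$, and $n=k^{O(1)}$. By (3), a $\mu^{-k/32}$-stable plan gives
$$R\le\frac{k+6k+1}{32}<\frac k4.$$
Finally, $2^{n^\delta}\le\mu^{-k/32}$ for a sufficiently small fixed $\delta>0$ and all large $k$. □

## 6 CONCLUSION

When offspring are assessed by their rarity, the instruction to breed the best available pair may have no consistent outcome. Under independent inheritance, sure transmission of shared traits can make every plan exponentially unstable. With failure probability at least $\mu$ and bounded cluster capacity, the worst-case factor becomes $\mu^{-\Theta(d^{3/2})}$, up to $e^{\eta_1}$, although finding such a plan is PPAD-hard.

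Our constants identify the growth rate and are too large for numerical use. We also leave open whether a bound independent of market size survives when arbitrarily large clusters compete for sires.
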